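\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem*{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\us}{~\mu\mathrm{s}}
\newcommand{\ceil}[1]{\lceil #1\rceil}
\newcommand{\floor}[1]{\lfloor #1\rfloor}

\begin{document}

\title{Re-Shaping Fixed-Interval Flows in One FIFO Queue: Exact Delays and an Impossibility Result}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The traffic specification of IEEE TSN and IETF DetNet allows $K$ packets per interval, and the interval can be read as sliding or as fixed. After a FIFO system, an interleaved regulator restores sliding-interval constraints at no cost in worst-case delay. We ask what it costs to restore fixed-interval constraints, and we obtain the exact worst-case delay for ideal clocks and arbitrary intervals and offsets. When the regulator uses the same windows as the sources, and upstream delays lie between a positive constant and the least common multiple of the intervals, the worst-case delay equals this least common multiple. With equal intervals and distinct source offsets, it is finite if and only if the windows start in the same cyclic order at the regulator and at the sources. When the source offsets are unknown and packets carry no timestamps, no deterministic causal FIFO device restores the constraint of $22$ identically specified flows with bounded delay, however small the upstream jitter. It must either allow $2K$ packets per interval or shorten the interval by a factor linear in the number of flows, and each of these relaxations suffices.
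\end{abstract}

\section{Introduction}\label{sec:intro}

Delay guarantees in IEEE Time-Sensitive Networking (TSN) and IETF Deterministic Networking (DetNet) rest on a contract that limits a source to $K$ packets per interval of duration $\tau$ \cite{ieee8021q,rfc9016}. Mohammadpour, Stai and Le Boudec \cite{msl} distinguish two readings of this contract. Under the \emph{sliding interval} reading, the limit applies to every interval of duration $\tau$. Under the \emph{fixed interval} reading, it applies to consecutive windows that start at some offset. They find tight delay bounds at one FIFO node for both readings. They conclude by proposing that flows be re-shaped at the packet level inside the network, which improves the bounds and should be simpler to implement.

In a per-class network, re-shaping is done by an interleaved regulator, which has per-flow state but only one FIFO queue \cite{specht}. Its use is justified by the shaping-for-free theorem: placed after a FIFO system, it does not increase the worst-case delay of the aggregate \cite{leboudec}. The theorem covers packet-level arrival curves, hence sliding intervals. It does not cover fixed intervals, although these have the simplest regulator, namely one counter per flow that is reset periodically. Nor can a fixed-interval constraint be replaced by its arrival curve when the next element polices or buffers traffic window by window, since that curve admits $2K$ packets in one window. This raises the question of this paper: \emph{can one FIFO queue restore fixed-interval constraints, and at what cost in delay?}

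Our first main result, Theorem~\ref{thm:exact}, is the exact worst-case delay of every flow through a FIFO system followed by the counter-based regulator. It assumes ideal clocks and an upstream system with bounded delay in which packets are not affected by those behind them. It has two unexpected consequences.
\begin{itemize}
\item Let the regulator use exactly the windows of the sources, and let $H$ be the least common multiple of the intervals. If upstream delays lie between a positive constant and $H$, the worst-case delay is $H$ (Corollary~\ref{cor:hyper}). In an example with three flows, a bound of $35\us$ turns into a worst case of $640$~ms.
\item Let $M$ flows have equal intervals and distinct source offsets. The delay is bounded if and only if the regulator resets its counters in the same cyclic order as the sources (Corollary~\ref{cor:cyclic}). For uniformly random regulator offsets this has probability $1/(M-1)!$.
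\end{itemize}
For rational parameters and an upstream system described by a delay bound, the exact delay is computable in polynomial time (Theorem~\ref{thm:algo}).

A more elaborate regulator might hope to learn good offsets from the traffic. Our second main result, Theorem~\ref{thm:imposs}, excludes this for every deterministic, causal, lossless FIFO device that is given neither the source offsets nor timestamps. For $M$ flows with a common contract $(\tau,K)$, restoring the contract with bounded delay is impossible for $M\geq 22$ under any positive jitter, and for $M\geq3$ under jitter $2\tau/3$. More generally, an output contract with fewer than $2K$ packets per window needs windows of length $O(\tau/M)$. Conversely, $2K$ packets per window of length $\tau$ suffice, and so do $K$ packets per window of length $\tau/M$ (Proposition~\ref{pro:converse}).

Our method is to match the window boundaries of the sources with those of the regulator. A matching that preserves their order gives a delay bound, and any violation of the order lets the sources increase the delay. As a by-product, staggered windows tolerate small clock errors without any increase of the contracts (Proposition~\ref{pro:clock}).

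Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:sys} sets up the model. Section~\ref{sec:exact} treats given offsets, Section~\ref{sec:unknown} unknown offsets, and Section~\ref{sec:clock} clock errors. Numerical examples and conclusions follow in Sections~\ref{sec:eval} and~\ref{sec:conclusion}. The longer proofs are collected in the Appendix.

\section{Related Works}\label{sec:related}

Interleaved regulators are due to Specht and Samii \cite{specht}. Le Boudec \cite{leboudec} proves shaping-for-free for all Pi-regular constraints, by comparing the regulator with a damper that delays all packets equally. Pi-regularity requires invariance under time shifts, which fails for windows with a given offset. Our upper bounds adapt this comparison, with a separate shift for each flow.

Two causes of instability of leaky-bucket interleaved regulators are known from Thomas and Le Boudec: nonideal clocks, even when tightly synchronized \cite{clocks}, and a non-FIFO upstream system \cite{service}. Their adversaries pass accumulated delay from one flow to the next through head-of-line blocking, and we borrow this idea. Our setting has ideal clocks and a FIFO upstream system. Moreover, we characterize stability and delay exactly, and Theorem~\ref{thm:imposs} concerns all deterministic causal FIFO devices rather than one regulator.

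It is shown in \cite{msl} that a fixed-interval flow has the packet-level arrival curve $K\ceil{t/\tau}+K$. For a node with line rate $c$ and a $c$-Lipschitz service curve, this curve gives a tight delay bound \cite[Theorem~3]{msl}. The proof places $2K$ packets around a window boundary, a pattern that we reuse. Jiang \cite{jiang} recently derived output and superposition rules for the sliding reading, and observed that the parameters deteriorate so quickly that re-shaping may be necessary. Neither work analyzes a fixed-interval regulator.

Fixed windows are also the basis of Stop-and-Go \cite{golestani} and Paternoster \cite{seaman}. The former keeps track of the frame in which a packet was sent. The latter uses several queues, so that a packet whose flow is over budget can be overtaken. Our results show what happens when neither facility is available. To our knowledge, this question has not been studied before.

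\section{System Model and Prerequisites}\label{sec:sys}

We describe in turn the sources, the upstream system and the regulator. Table~\ref{table:notation} lists the main symbols.

\begin{table}[t]
\renewcommand{\arraystretch}{1.2}
\caption{Main symbols.}\label{table:notation}
\centering
\begin{tabular}{|c|p{0.66\columnwidth}|}\hline
$A_n,D_n,E_n$ & Times at which packet $n$ is sent, reaches the regulator, and is released\\\hline
$F_n$ & Flow of packet $n$, in $\{1,\dots,M\}$\\\hline
$\tau_f,K_f$ & Interval and packet budget of flow $f$\\\hline
$\Lambda_f,\Lambda'_f$ & Window boundaries at the source and at the regulator\\\hline
$\nu_f(t),\nu'_f(t)$ & First such boundary strictly after $t$\\\hline
$G_f$ & Shifts that map $\Lambda_f$ onto $\Lambda'_f$\\\hline
$d_f,W_f$ & Worst-case delay without and with the regulator\\\hline
$H$ & Least common multiple of the intervals\\\hline
\end{tabular}
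\end{table}

\subsection{Fixed-Interval Flows}

The packets of $M$ flows are numbered $n=1,2,\dots$ in sending order. Packet $n$ belongs to flow $F_n$ and is sent at time $A_n$. Simultaneous packets may be numbered in any order. Packet lengths play no role in the constraints.

A \emph{grid} is a locally finite set $\Lambda\subset\R$ that is unbounded in both directions. Its points are called \emph{boundaries}, and a \emph{window} is an interval $[x,x')$ between consecutive boundaries. A flow \emph{conforms to} $(\Lambda,K)$ if it has at most $K$ packets in each window. It satisfies \emph{fixed interval} $(\tau,K)$ if it conforms to $(\theta+\tau\Z,K)$ for some offset $\theta$. Up to the choice of the time origin, this is the definition of \cite{msl}.

Source $f$ conforms to $(\Lambda_f,K_f)$. Let $\nu_f(t)=\min\{x\in\Lambda_f: x>t\}$, and let $p(n)$ be the $K_{F_n}$-th packet of flow $F_n$ before packet $n$. Conformance of all sources is equivalent to
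\begin{equation}\label{eq:conform}
A_n\geq \nu_{F_n}(A_{p(n)})\quad\text{whenever $p(n)$ exists.}
\end{equation}

\subsection{The Upstream System}

The packets cross a lossless FIFO system $S$, which may be one queue or a whole path. Packet $n$ leaves it at time $D_n\geq A_n$, and $D_n$ is nondecreasing in $n$. A \emph{trace} is a conforming input together with a possible output. Let $d_f$ be the supremum of $D_n-A_n$ over all traces and all packets of flow $f$. We make two assumptions.
\begin{enumerate}
\item[(S1)] Every $d_f$ is finite.
\item[(S2)] If a trace is cut after packet $n\geq0$ and its input is continued in any conforming way, the new input has a trace with the same $D_1,\dots,D_n$.
\end{enumerate}
Assumption (S2) says that a packet is not affected by those behind it, as with non-preemptive priority or credit-based shapers. For a node with a service curve, \cite[Theorem~1]{msl} provides an upper bound on $d_f$. We write $S_d$ for the system that allows every FIFO behavior with delays in $[0,d]$. It satisfies both assumptions.

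\subsection{The Counter Regulator}

The regulator has one FIFO queue and a grid $\Lambda'_f$ for each flow, with $\nu'_f$ defined like $\nu_f$. A head-of-line packet of flow $f$ leaves as soon as fewer than $K_f$ packets of $f$ have left in the current window of $\Lambda'_f$. The release times are thus
\begin{equation}\label{eq:reg}
E_n=\max\bigl\{D_n,\;E_{n-1},\;\nu'_{F_n}(E_{p(n)})\bigr\},
\end{equation}
where undefined terms are omitted. We call this the \emph{counter regulator}.

It is minimal: if $\tilde E\geq D$ is a nondecreasing schedule in which every flow $f$ conforms to $(\Lambda'_f,K_f)$, then $\tilde E\geq E$. This follows by induction, since $\nu'_f$ is nondecreasing. Our lower bounds therefore hold for every FIFO device that enforces the same windows.

Let $W_f$ be the supremum of $E_n-A_n$ over all traces and all packets of flow $f$. The regulator is \emph{stable} if every $W_f$ is finite.

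Clocks are ideal except in Lemma~\ref{lem:match} and Section~\ref{sec:clock}. Unless stated otherwise,
\[
\Lambda_f=\theta_f+\tau_f\Z,\qquad \Lambda'_f=\theta'_f+\tau_f\Z .
\]
We set $\delta_f=\theta'_f-\theta_f$ and $G_f=\delta_f+\tau_f\Z$, and denote by $\ceil{t}_f$ the least element of $G_f$ that is at least $t$. The \emph{hyperperiod} $H$ is the least positive common multiple of $\tau_1,\dots,\tau_M$, with $H=\infty$ if there is none.

\section{Exact Worst-Case Delay}\label{sec:exact}

We begin with an upper bound that holds for arbitrary grids.

\begin{lemma}\label{lem:match}
Consider a trace and maps $\varphi_f:\Lambda_f\to\Lambda'_f$ such that
\begin{enumerate}
\item[(a)] $x<y$ implies $\varphi_f(x)<\varphi_g(y)$, for all flows $f,g$ (possibly equal) and all $x\in\Lambda_f$, $y\in\Lambda_g$;
\item[(b)] $D_n<\varphi_{F_n}(\nu_{F_n}(A_n))$ for all $n$.
\end{enumerate}
Then $E_n\leq\max\{D_n,\Phi(A_n)\}$ for all $n$, where
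\[
\Phi(t)=\max\{\varphi_g(x): 1\leq g\leq M,\ x\in\Lambda_g,\ x\leq t\}.
\]
\end{lemma}
\begin{proof}
We use induction on $n$ in \eqref{eq:reg}. The bound holds for the term $E_{n-1}$ because $A$, $D$ and $\Phi$ are nondecreasing. For the last term, let $f=F_n$, $m=p(n)$ and $y=\nu_f(A_m)$. We have $D_m<\varphi_f(y)$ by (b) and $\Phi(A_m)<\varphi_f(y)$ by (a). The induction hypothesis gives $E_m<\varphi_f(y)$. As $\varphi_f(y)\in\Lambda'_f$, it follows that $\nu'_f(E_m)\leq\varphi_f(y)$. Finally $y\leq A_n$ by \eqref{eq:conform}, so $\varphi_f(y)\leq\Phi(A_n)$.
\end{proof}

With ideal clocks, the natural maps are translations. Call $s\in G_1\times\dots\times G_M$ \emph{order-preserving} if, for all $f,g$ and all $x\in\Lambda_f$, $y\in\Lambda_g$,
\begin{equation}\label{eq:op}
x<y\ \Longrightarrow\ x+s_f<y+s_g .
\end{equation}
This is condition (a). Condition (b) holds on all traces if and only if $s_f\geq\sigma_f$ for all $f$, where
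\begin{equation}\label{eq:sigma}
\sigma_f=\max\bigl\{\nu'_f(D_n)-\nu_f(A_n)\bigr\}\in G_f,
\end{equation}
the maximum being over all traces and all packets of flow $f$.

\begin{lemma}\label{lem:sigma}
The maximum in \eqref{eq:sigma} exists and $\sigma_f\leq\ceil{d_f}_f$. If $S$ can delay a packet of flow $f$ by at least $d$ whenever it is sent, then $\sigma_f\geq\ceil{d}_f$. In particular, $\sigma_f=\ceil{d}_f$ for $S=S_d$.
\end{lemma}
\begin{proof}
We have $D_n<\nu_f(A_n)+\ceil{d_f}_f\in\Lambda'_f$. Hence the values in \eqref{eq:sigma}, which lie in the discrete set $G_f$, are at most $\ceil{d_f}_f$. A packet sent at $x-\eta$, with $x\in\Lambda_f$ and $0<\eta<\tau_f$, and delayed by at least $d$ gives $\sigma_f>d-\eta$. Now let $\eta\to0$.
\end{proof}

The componentwise minimum of two order-preserving vectors is order-preserving. So if some order-preserving vector satisfies $s\geq\sigma$, there is a least one, which we denote by $s^*$.

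\begin{theorem}\label{thm:exact}
Consider $M$ fixed-interval flows that cross a FIFO system satisfying (S1) and (S2) and then a counter regulator, with ideal clocks.

(i) If no order-preserving vector satisfies $s\geq\sigma$, then $W_f=\infty$ for every flow $f$.

(ii) Otherwise, for every flow $f$,
\begin{equation}\label{eq:exact}
W_f=\max\{d_f,\;s^*_1,\dots,s^*_M\}.
\end{equation}
\end{theorem}

Appendix~\ref{proof:exact} contains the proof. The upper bound is Lemma~\ref{lem:match}. For the lower bound, a flow that sends its full budget in every window keeps its current delay for as long as it wishes. Another flow can inherit that delay at a well-chosen phase and round it up to its own grid. This process can stop only at an order-preserving vector.

The first consequence concerns a regulator that copies the windows of the sources with a common lag $\delta$.

\begin{corollary}\label{cor:hyper}
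In Theorem~\ref{thm:exact}, let the source offsets be arbitrary, let $\delta_f=\delta$ for all $f$, and put $\bar\sigma=\max_f\sigma_f$. If $H<\infty$, then
\begin{equation}\label{eq:hyper}
W_f=\max\Bigl\{d_f,\;\delta+H\Bigl\lceil\frac{\bar\sigma-\delta}{H}\Bigr\rceil\Bigr\}.
\end{equation}
If $H=\infty$, the regulator is stable if and only if $\bar\sigma\leq\delta$.

In particular, if $\delta=0$ and all delays in $S$ lie between a positive constant and $H$, then $W_f=H$ for every flow, whether $H$ is finite or not.
\end{corollary}
\begin{proof}
Let $s$ be order-preserving and suppose that $z=s_f-s_g>0$. Since $z\in\tau_f\Z+\tau_g\Z$, the difference set $\Lambda_g-\Lambda_f$ is invariant under translation by $z$. It therefore has an element $y-x\in(0,z]$, which contradicts \eqref{eq:op}. So the order-preserving vectors are exactly the constant vectors with value in $\bigcap_fG_f$. This set is $\delta+H\Z$, or $\{\delta\}$ if $H=\infty$. Now apply Theorem~\ref{thm:exact}. In the last case, Lemma~\ref{lem:sigma} gives $0<\bar\sigma\leq H$.
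\end{proof}

For $S=S_d$ and $0<d<H<\infty$, the choice $\delta=d$ gives delay $d$, so re-shaping is free. Any $\delta\in[0,d)$ gives $\delta+H$. Underestimating the upstream delay by any amount thus costs a hyperperiod, which can be exponential in the number of flows.

\begin{example}
Let $\tau_1=2$, $\tau_2=3$ and $K_1=K_2=1$. All offsets are zero and $S$ is a constant delay of $0.1$. The following trace reaches the delay $H=6$.
\begin{center}
\setlength{\tabcolsep}{4pt}
\begin{tabular}{c|cccccccc}
$F_n$ & 2 & 2 & 1 & 1 & 1 & 1 & 2 & 2\\\hline
$A_n$ & 2.95 & 3 & 3.5 & 4 & 6 & 8 & 8.5 & 9\\
$E_n$ & 3.05 & 6 & 6 & 8 & 10 & 12 & 12 & 15
\end{tabular}
\end{center}
Flow~2 rounds the delay up to $3$, flow~1 rounds it up to $4$, and flow~2 rounds it up to $6$.
\end{example}

In TSN, the flows of a class often share one interval. The hyperperiod is then harmless, but the offsets still matter.

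\begin{corollary}\label{cor:cyclic}
In Theorem~\ref{thm:exact}, let $\tau_f=\tau$ for all $f$, and let $\theta_1,\dots,\theta_M$ be distinct modulo $\tau$. The regulator is stable if and only if $\theta'_1,\dots,\theta'_M$ are distinct modulo $\tau$ and have the same cyclic order on $\R/\tau\Z$ as $\theta_1,\dots,\theta_M$. In this case $W_f<\max_gd_g+2\tau$. If the $\theta'_f$ are independent and uniform on $[0,\tau)$, the probability of stability is $1/(M-1)!$.
\end{corollary}
\begin{proof}
Choose labels and representatives with $\theta_1<\dots<\theta_M<\theta_1+\tau$. Then \eqref{eq:op} is equivalent to
\begin{equation}\label{eq:cyc}
\theta_1+s_1<\dots<\theta_M+s_M<\theta_1+s_1+\tau .
\end{equation}
As $\theta_f+s_f$ ranges over $\Lambda'_f$, this is solvable exactly under the stated condition. Adding a multiple of $\tau$ to all components then ensures $s\geq\sigma$. By minimality, $s^*_g=\sigma_g<d_g+\tau$ for some $g$, since otherwise $\tau$ could be subtracted from all components. Also, \eqref{eq:cyc} implies $|s^*_f-s^*_g|<\tau$ for all $f$, which gives the bound. Finally, the $(M-1)!$ cyclic orders are equally likely.
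\end{proof}

In general, one could search for $s^*$ by repeated rounding, but the number of steps may be exponential. This can be avoided.

\begin{theorem}\label{thm:algo}
Let all $\tau_f$, $\theta_f$ and $\theta'_f$ be rational. Up to adding a multiple of $H$ to all components, there are at most $M$ order-preserving vectors. Given these parameters and $\sigma$, one can decide stability and compute $s^*$ in time polynomial in the binary size of the input.
\end{theorem}

The proof, in Appendix~\ref{proof:algo}, lists the possible differences between components and then applies the Chinese remainder theorem. With $\sigma_f=\ceil{d}_f$, the algorithm gives the exact delay for $S_d$. This is also the best bound that is valid for all FIFO systems with delay at most $d$.

\section{Re-Shaping with Unknown Offsets}\label{sec:unknown}

The parameters $(\tau,K)$ do not include the offset, and the fixed-interval constraint only asks that some offset exist. A device may therefore postpone the choice of its output offsets while it observes the traffic. We now give it this freedom, along with unlimited memory and a possibly weaker output contract.

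A \emph{re-shaper} is a deterministic map from the sequence of arrival times $D_n$, flows $F_n$ and packet lengths to finite, nondecreasing release times $E_n\geq D_n$. It must be causal: the releases up to any time $t$ depend only on the arrivals up to $t$. It is not given the sending times or the source offsets.

Let $M$ flows satisfy fixed interval $(\tau,K)$ and cross $S_d$. We say that a re-shaper \emph{achieves} $(\tau',K')$ if, for all source offsets and every trace,
\begin{itemize}
\item each output flow satisfies fixed interval $(\tau',K')$, and
\item $\sup_n(E_n-A_n)<\infty$.
\end{itemize}
Both the output offsets and the delay bound may depend on the entire trace. The re-shaper may be designed for the given values of $M,\tau,K$ and $d$.

\begin{theorem}\label{thm:imposs}
(i) Let $d>0$, $\tau'>0$ and $K'<2K$. If
\begin{equation}\label{eq:M}
M\geq 8\floor{2\tau/\tau'}+6,
\end{equation}
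then no re-shaper achieves $(\tau',K')$. In particular, none achieves $(\tau,2K-1)$ when $M\geq22$.

(ii) If $d\geq2\tau/3$ and $M\geq3$, then no re-shaper achieves $(\tau,K)$.
\end{theorem}

The two items are proved in Appendices~\ref{proof:imposs1} and~\ref{proof:imposs2}. For item~(i), the sources form two groups and reveal the order of the offsets within each group, but nothing about how the groups interleave. To keep up, the re-shaper has to confine its output offsets to certain arcs. The sources then reveal an interleaving that conflicts with these arcs. All source offsets in this construction lie within $\min\{d,\tau/2\}$ of each other.

The next proposition shows that the threshold $2K$, the linear growth in \eqref{eq:M}, and the number of flows in item~(ii) cannot be improved.

\begin{proposition}\label{pro:converse}
For every $d\geq0$, a counter regulator whose grids do not depend on the source offsets achieves
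\begin{enumerate}
\item $(\tau,2K)$ with delay at most $d$, for every $M$;
\item $(\tau/M,K)$ with delay at most $d+2\tau$, for every $M$;
\item $(\tau,K)$ with delay at most $d+2\tau$, for $M\leq2$.
\end{enumerate}
\end{proposition}

See Appendix~\ref{proof:converse} for the proof. Thus, for $K\leq K'<2K$ and $M>6$, the interval $\tau/M$ is achievable and every achievable interval is less than $16\tau/(M-6)$. The rate declared downstream for each flow is then $\Theta(M)$ times its source rate.

A static partition of the flows among independent re-shapers helps little. By Theorem~\ref{thm:imposs}, restoring $(\tau,K)$ takes at least $M/21$ of them. When $d\geq2\tau/3$, the exact number is $\ceil{M/2}$.

\section{Staggered Windows and Clock Errors}\label{sec:clock}

When offsets can be configured, the dependence on order becomes an advantage, because a strict order survives small perturbations.

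\begin{proposition}\label{pro:clock}
Consider nominal source grids $\theta_f+\tau_f\Z$ in which any two boundaries, of the same flow or of different flows, are more than $2\varepsilon$ apart. Let the FIFO system have delay at most $d$, and let the nominal grids of the regulator be those of the sources shifted by $d+2\varepsilon$. Assume that every actual boundary, at the sources and at the regulator, is within $\varepsilon$ of its nominal position. Then $E_n-A_n\leq d+4\varepsilon$ for all $n$.
\end{proposition}
\begin{proof}
Let $\varphi_f$ map the source boundary with nominal position $x$ to the regulator boundary with nominal position $x+d+2\varepsilon$. On both sides the actual boundaries are in nominal order, so condition (a) of Lemma~\ref{lem:match} holds. Each boundary is moved by an amount in $[d,d+4\varepsilon]$. This gives condition (b), and also $\Phi(t)\leq t+d+4\varepsilon$.
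\end{proof}

The errors may differ between flows and vary with time. The output again satisfies the assumption made on the sources, so the bound applies hop after hop with the same $(\tau_f,K_f)$. In contrast, a leaky-bucket interleaved regulator with unchanged parameters can be unstable for any positive synchronization error, once it is fed by three sources with their own clocks \cite[Proposition~10]{clocks}. The price paid here is the coordination of offsets.

\section{Numerical Illustration}\label{sec:eval}

\subsection{Flows with different intervals}

We take the class~A queue of \cite[Section~VIII-A]{msl}. It has line rate $c=1$~Gbps and a rate-latency service curve with $R=499.92$~Mbps and $T=12.5\us$. Three flows each send at most one packet of $L=2000$ bits per fixed interval. One has interval $125\us$. The other two carry blocks of $64$ audio samples at $48$~kHz and $44.1$~kHz, so their intervals are $64/48000$~s and $64/44100$~s. The hyperperiod is $H=640$~ms.

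By \cite[Theorem~1]{msl}, the delay in the queue is at most $T+5L/R+L/c<35\us$. It is at least $L/c=2\us$. Table~\ref{table:num} compares several ways to re-shape the flows. Its first row follows from \cite{leboudec}, and this option does not restore the fixed-interval constraint. The other rows follow from Corollary~\ref{cor:hyper}, applied to one flow at a time in the second row.

\begin{table}[h]
\renewcommand{\arraystretch}{1.2}
\caption{Worst-case delay through the queue and the regulator.}\label{table:num}
\centering
\begin{tabular}{|l|c|}\hline
Regulator & Delay\\\hline
One queue, arrival curves $\ceil{t/\tau_f}+1$ & $<35\us$\\\hline
One queue per flow, counters, $\delta=0$ & $\tau_f<1.46$~ms\\\hline
One queue, counters, $\delta=0$ & $640$~ms\\\hline
One queue, counters, $\delta=1\us$ & $640.001$~ms\\\hline
One queue, counters, $\delta=35\us$ & $35\us$\\\hline
\end{tabular}
\end{table}

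\subsection{Flows with a common interval}

Now take eight flows with $\tau=125\us$ and distinct source offsets. If the regulator starts each counter at an independent uniform phase, it is stable with probability $1/5040$. If instead the offsets are evenly spaced and configured as in Proposition~\ref{pro:clock}, with $\varepsilon=1\us$, re-shaping adds at most $4\us$ to the delay bound. The spacing condition holds for up to $62$ flows.

\section{Conclusion}\label{sec:conclusion}

At a single node, the two readings of the TSN and DetNet contract differ only in burst size. Under re-shaping in one FIFO queue they differ much more. Sliding intervals are restored for free, whereas fixed intervals can cost a hyperperiod or an unbounded delay, and without knowledge of the offsets no deterministic re-shaper avoids this for many flows. Packet-level re-shaping in one queue should therefore enforce the arrival curve, unless the windows of sources and regulators are planned together.

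Our lower bounds are worst-case results and use sources that exhaust their budgets. We leave open the power of randomized re-shapers, and the least number of flows, between $3$ and $22$, for which $(\tau,K)$ is unachievable under every positive jitter.

\appendices
\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:exact}}\label{proof:exact}

If $s^*$ exists, apply Lemma~\ref{lem:match} with $\varphi_f(x)=x+s^*_f$. Condition (a) is \eqref{eq:op}. Condition (b) holds because, for a packet of flow $f$,
\[
D_n<\nu'_f(D_n)\leq\nu_f(A_n)+\sigma_f\leq\nu_f(A_n)+s^*_f .
\]
Since $\Phi(t)\leq t+\max_gs^*_g$, we obtain ``$\leq$'' in \eqref{eq:exact}.

For the lower bound we extend finite traces. By (S2) and \eqref{eq:reg}, packets can be appended without changing $D$ or $E$ for the earlier ones. For $u\in G_f$, say that a finite trace \emph{has lag $u$ on $f$ at $x$} if its last packet belongs to $f$, is sent at $x\in\Lambda_f$, and is released no earlier than $x+u$.

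\textbf{Step 1: crossing a boundary.} Suppose the last packet $m$ of a trace belongs to flow $g$. Append $K_g$ packets of $g$ at time $y=\nu_g(A_m)$. The window that starts at $y$ was unused, so the input still conforms. The new last packet $n$ has $p(n)=m$, hence $E_n\geq\nu'_g(E_m)$. The new trace therefore has lag
\begin{equation}\label{eq:cross}
\nu'_g(E_m)-\nu_g(A_m)
\end{equation}
on $g$. If we start from a trace cut at a packet that attains \eqref{eq:sigma}, this lag is at least $\sigma_g$.

Let $u_g$ be the supremum of all lags on $g$ over all finite traces. We have shown that $u_g\geq\sigma_g$.

\textbf{Step 2: keeping a lag.} Suppose a trace has lag $u$ on $f$ at $x$, with last packet $m$. Since $E_m\geq x+u\in\Lambda'_f$, we have $\nu'_f(E_m)\geq x+u+\tau_f$. So Step~1 produces lag $u$ on $f$ at $x+\tau_f$. By repetition we obtain lag $u$ at any later boundary $\tilde x\in\Lambda_f$, using only packets of $f$.

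\textbf{Step 3: passing a lag on.} Let $g\neq f$. For $\tilde x$ large enough in Step~2, flow $g$ has not used its window containing $\tilde x$. We can then append a packet $m$ of $g$, and by FIFO
\begin{equation}\label{eq:pass}
A_m=\tilde x,\qquad E_m\geq\tilde x+u .
\end{equation}
Hence $W_g\geq u_f$ for all $f$ and $g$, the case $g=f$ being immediate.

\textbf{Step 4: the largest lags preserve order.} Assume that some $W_g$ is finite. Then every $u_f$ is finite, and it is attained because $G_f$ is discrete. Suppose that $(u_1,\dots,u_M)$ violates \eqref{eq:op}. Then there are $f\neq g$, $x\in\Lambda_f$ and $y\in\Lambda_g$ with
\[
0<y-x\leq u_f-u_g .
\]
There are arbitrarily large $\tilde x\in\Lambda_f$ with $\nu_g(\tilde x)-\tilde x\leq y-x$. Indeed, if $\tau_f/\tau_g$ is rational, add to $x$ a common multiple of the two intervals. Otherwise, use the density of $\{x+j\tau_f:j\geq j_0\}$ modulo $\tau_g$, valid for every $j_0$.

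Apply Step~3 with such an $\tilde x$ and $u=u_f$. By \eqref{eq:pass},
\[
E_m\geq\tilde x+u_f\geq\nu_g(A_m)+u_g\in\Lambda'_g .
\]
By \eqref{eq:cross}, Step~1 now gives a lag of at least $u_g+\tau_g$ on $g$, which contradicts the definition of $u_g$.

Thus, if some $W_g$ is finite, $(u_1,\dots,u_M)$ is order-preserving and at least $\sigma$. This proves (i). In case (ii) it gives $u_g\geq s^*_g$ for all $g$, so $W_f\geq\max_gs^*_g$ by Step~3. Finally, $W_f\geq d_f$ because $E\geq D$. \qed

\subsection{Proof of Theorem~\ref{thm:algo}}\label{proof:algo}

Rescale time so that all data are integers. For $f\neq g$ let $\gamma_{fg}=\gcd(\tau_f,\tau_g)$. Then $\Lambda_g-\Lambda_f=\theta_g-\theta_f+\gamma_{fg}\Z$. Let $z_{fg}\in(0,\gamma_{fg}]$ be the least positive element of this set. Condition \eqref{eq:op} says that $s_f-s_g<z_{fg}$ for all $f\neq g$.

Write $s_f=t+e_f$ with $e_1=0$. The conditions $s_f\in G_f$ become $t\equiv\delta_f-e_f\pmod{\tau_f}$. By the Chinese remainder theorem for arbitrary moduli, these congruences are solvable if and only if every two of them agree modulo $\gamma_{fg}$. The solution is then unique modulo $H$ and computable in polynomial time. So the order-preserving vectors, taken modulo $(H,\dots,H)$, correspond one-to-one to the vectors $e$ with $e_1=0$ and
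\begin{equation}\label{eq:pair}
e_f-e_g\in(\delta_f-\delta_g+\gamma_{fg}\Z)\cap(-z_{gf},z_{fg})
\end{equation}
for all $f\neq g$. The open interval has length at most $2\gamma_{fg}$, so the set in \eqref{eq:pair} has at most two elements.

Let $X_k$ be the set of $(e_1,\dots,e_k)$ with $e_1=0$ that satisfy \eqref{eq:pair} for all $f,g\leq k$. The pair $(k,1)$ leaves at most two candidates for $e_k$. Suppose that two distinct elements of $X_{k-1}$ could each be extended by both candidates. They differ in some coordinate $f$, so $(e_f,e_k)$ would take all four values of a $2\times2$ product. Then $e_f-e_k$ would take at least three values, which is impossible. Hence $|X_k|\leq|X_{k-1}|+1$, and $|X_M|\leq M$. (This is the simplest case of the Sauer--Shelah lemma \cite{sauer}.)

The sets $X_1,\dots,X_M$ can be built in turn with $O(M^3)$ tests of \eqref{eq:pair}. Since multiples of $H$ can be added, the regulator is stable if and only if $X_M\neq\emptyset$. For each $e\in X_M$, compute the least solution $t$ of the congruences such that $t+e_f\geq\sigma_f$ for all $f$. The least of the resulting vectors is $s^*$. \qed

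\subsection{Proof of Theorem~\ref{thm:imposs}(i)}\label{proof:imposs1}

Let $k=\floor{2\tau/\tau'}+1$, so that $k\tau'>2\tau$. Let $m=4k-1$ and $\varepsilon=\min\{d,\tau/2\}$. By \eqref{eq:M}, $M\geq2m$. We use the two groups of flows $\{1,\dots,m\}$ and $\{m+1,\dots,2m\}$, with packets of one length. Assume that a re-shaper achieves $(\tau',K')$.

\textbf{Step 1: inputs that hide the offsets.} Let $\mathcal L$ be a list of distinct flows. A \emph{round} with list $\mathcal L$ consists of $2K$ packets of the first flow of $\mathcal L$, then $2K$ packets of the second, and so on. All packets of round $j$ reach the re-shaper at time $2j\tau+\varepsilon$.

A sequence of rounds comes from a trace of $S_d$ whenever all its lists are increasing for one total order on the flows. To see this, let $\eta=\varepsilon/(4m)$, and give the flow $f$ of rank $r\in\{1,\dots,2m\}$ the offset $\theta_f=2r\eta$. If $f$ takes part in round $j$, it sends $K$ packets at $2j\tau+\theta_f-\eta$ and $K$ packets at $2j\tau+\theta_f$. No window is used twice, the packets are sent in the required order, and all delays lie in $[0,\varepsilon]$.

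To each flow of a round, associate the \emph{release interval} $(e,e']$, where $e$ and $e'$ are the first and last release times of its $2K$ packets. By FIFO, the release intervals are disjoint and follow one another. As $2K>K'$, each contains a boundary of the output grid of its flow.

\textbf{Step 2: forcing a commitment.} Send rounds with list $(1,\dots,m)$ forever. Some round takes at most $k\tau'$ from its first to its last release. Otherwise $N$ rounds would take more than $Nk\tau'$, while they arrive within $2N\tau$, and the delay would be unbounded. Select such a round, and keep only the rounds that arrive no later than its last release. By causality, its release intervals do not depend on what follows.

Continue with the list $(m+1,\dots,2m)$, and select and cut in the same way. We now have one release interval for each of the $2m$ flows. Those of one group are disjoint and lie in a half-open interval of length $k\tau'$. Hence each residue class modulo $\tau'$ meets at most $k$ intervals of each group.

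\textbf{Step 3: separating the groups.} This step is a quantitative form of the fact that two mutually incomparable chains of length at least two cannot be represented by intervals \cite{fishburn}.

Discard the flows whose interval meets $\tau'\Z$. At least $3k-1$ flows remain in each group. For each of them, translate its interval by a multiple of $\tau'$ to obtain $J_f\subset(0,\tau')$. In each group consider the $k$-th smallest right endpoint, and let $z$ be the smaller of these two numbers.

In a group that attains $z$, there are $k$ flows with $J_f\subset(0,z]$. Call them \emph{early}. In the other group, at most $k-1$ intervals end before $z$ and at most $k$ contain $z$. This leaves $k$ flows with $J_f\subset(z,\tau')$. Call them \emph{late}.

\textbf{Step 4: divergence.} Let $\mathcal L$ alternate the early and the late flows, starting with an early one and keeping the order within each group. The two group orders and $\mathcal L$ extend to a common total order: insert each remaining flow at a position consistent with its own group. After the rounds kept in Step~2, send rounds with list $\mathcal L$ forever. By Step~1, the whole sequence comes from a trace of $S_d$.

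On this trace each flow has an output grid, which meets the release interval selected in Step~2. So all output boundaries of early flows have residues in $(0,z]$, and those of late flows have residues in $(z,\tau')$.

Pick one boundary in each release interval of the first $N$ rounds with list $\mathcal L$. They form an increasing sequence. Each of its $kN-1$ steps from a late flow to an early flow passes a multiple of $\tau'$, and its last residue exceeds its first. The sequence therefore spans at least $(kN-1)\tau'$. These rounds arrive within a time $2N\tau$, so the delay of their last packet is at least $N(k\tau'-2\tau)-\tau'$. This is unbounded, a contradiction. \qed

\subsection{Proof of Theorem~\ref{thm:imposs}(ii)}\label{proof:imposs2}

Take $\tau=1$ and use flows $1,2,3$ with packets of one length. Assume that a re-shaper achieves $(1,K)$. We consider two candidates for the source offsets, $(0,\frac13,\frac23)$ and $(0,\frac23,\frac13)$. They have opposite cyclic orders.

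\textbf{Step 1: walks.} A \emph{block} of flow $f$ at $x\in\Lambda_f$ consists of one packet sent at $x-\frac16$, $K$ packets at $x$, and $K$ packets at $x+1$. A \emph{walk} $f_0,f_1,\dots$, with $f_{i+1}\neq f_i$, consists of a block of $f_i$ at $x_i$ for each $i$, where
\[
x_{i+1}=\nu_{f_{i+1}}(x_i+1)\in\{x_i+\tfrac43,\;x_i+\tfrac53\}.
\]
The blocks follow one another. Each uses three windows, and two blocks of one flow are at boundaries at least $3$ apart. So the input conforms.

Fix output offsets to which the releases conform. Let $y_i$ be the first output boundary of $f_i$ strictly after the first release of block $i$. The $2K+1$ packets of the block need three windows, so the last one is released no earlier than $y_i+1$. By FIFO,
\begin{equation}\label{eq:walk}
y_{i+1}>y_i+1 .
\end{equation}

\textbf{Step 2: forcing a commitment.} For a flow $f$, let $g,h$ be the other two. \emph{Phase $f$} is the walk $f,g,f,h,f,g,f,h,\dots$ with $x_0=j+\theta_f$, where $j$ is an integer large enough to clear all earlier traffic. For both candidates, $x_{2i}=x_0+3i$. The two values of $\theta_f$ differ by at most $\frac13$, and so do the two values of $x_{2i+1}-x_{2i}$. Hence the two sending times of any packet differ by at most $\frac23$. Deliver each packet to the re-shaper at the later of them. This input comes from a trace of $S_d$ for both candidates.

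If phase $f$ is continued forever, the delay under the first candidate is bounded by some integer $B$. Let $N=4B+6$. Wait until blocks $0,\dots,2N$ have been released, complete the current block, and stop the phase. By causality, these releases do not depend on what follows. Do this for $f=1,2,3$ in turn.

Call a triple of output offsets \emph{feasible} if the releases so fixed in the three phases conform to it. The feasible triples form a product set. We claim that they all consist of distinct points of $\R/\Z$ and have the same cyclic order.

Consider phase $f$ and a feasible triple. By \eqref{eq:walk}, the integer $y_{2i+2}-y_{2i}$ is at least $3$. The delay bound gives $y_{2N}-y_0\leq3N+B+1$. So $y_{2i+2}-y_{2i}=3$ for all but at most $B+1$ indices $i\in\{0,\dots,N-1\}$.

Now take two feasible triples that agree except possibly in coordinate $f$. At most $2B+2$ indices are exceptional for either, so some consecutive indices $i,i+1$ are exceptional for neither. By \eqref{eq:walk}, for both triples,
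\[
y_{2i+1}-1\in(y_{2i},y_{2i}+1),\quad y_{2i+3}-4\in(y_{2i},y_{2i}+1).
\]
The two numbers $y_{2i+1}-1$ and $y_{2i+3}-4$ are output boundaries, one of $g$ and one of $h$, and they are the same for both triples. Thus the offset of $f$ differs from the other two, and the order in which $g$ and $h$ follow $f$ on the circle is the same for both triples. Changing one coordinate at a time proves the claim.

\textbf{Step 3: divergence.} Choose a candidate whose cyclic order is not that of any feasible triple. Continue with an infinite walk that visits the three flows repeatedly in the cyclic order of this candidate, with zero upstream delay. Then $x_{i+3}=x_i+4$.

The output offsets of the resulting trace form a feasible triple. If $y_{i+3}\leq y_i+4$ for some $i$, then \eqref{eq:walk} gives
\[
y_i<y_{i+1}-1<y_{i+2}-2<y_i+1,
\]
and the triple has the cyclic order of the candidate. This is excluded. Since $y_{i+3}-y_i$ is an integer, it is at least $5$ for all $i$. The delay is therefore unbounded, a contradiction. \qed

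\subsection{Proof of Proposition~\ref{pro:converse}}\label{proof:converse}

For items 1 and 2 it suffices, by minimality of the counter regulator, to exhibit a conforming nondecreasing schedule $\tilde E\geq D$ with the stated delay.

1) Use any grids of period $\tau$ with budget $2K$, and let $\tilde E_n=A_n+d$. A half-open interval of length $\tau$ meets at most two windows of a source, so this schedule conforms.

2) Use the grid $(\tau/M)\Z$ and budget $K$ for all flows. For $x\in\Lambda_1$, the boundaries of the other sources cut $[x,x+\tau)$ into at most $M$ half-open pieces. Each piece lies within one window of every source, so it contains at most $K$ packets of each flow. The interval $[x+\tau+d,\,x+2\tau+d)$ contains exactly $M$ points of the output grid. Release the packets sent in the $j$-th piece at the $j$-th of these points. The schedule is nondecreasing and conforms, and its delays lie between $d$ and $d+2\tau$.

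3) Use regulator offsets $0$ and $\tau/2$. If there is one flow, or if the two source offsets are distinct modulo $\tau$, apply Corollary~\ref{cor:cyclic}. If they coincide, \eqref{eq:op} reduces to $|s_1-s_2|<\tau$. This holds for $s_f=\sigma_f=\ceil{d}_f\in[d,d+\tau)$, and Theorem~\ref{thm:exact} applies. \qed

\end{document}
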